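# Latent Factors from Calibration: A Converse for Multi-task Probit Classifiers in Continuous Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Proofs that multi-task learning yields disentangled representations begin by assuming that the world has latent factors and that the tasks are simple functions of them. We derive this structure from the agent's competence instead. Consider an agent whose state moves continuously in $\mathbb R^n$ and whose confidences on binary tasks are probit functions of linear readouts. We assume that these confidences are calibrated at all times and that the evidence eventually settles each label. No generative model is assumed.

We prove that the tasks, however many there are, fall into at most $3^n$ groups. In each group the tasks are half-spaces of one latent vector, and the part of the state they read is a scalar gain times its posterior mean. If the group's readouts satisfy a spanning condition, the agent is exactly an accumulator of independent Gaussian factors in white noise, run on a possibly random clock. The factors are stored along orthogonal directions. For generic readouts on a connected analytic manifold, $n(n+5)/2$ tasks force a single group, and this count is sharp up to $O(n)$. For generic readouts on an ellipsoid or elliptic cylinder, the conclusions are stable under small calibration errors. Finally, in a class containing the standard activation functions, only the Gaussian and Student-type ones can be exactly calibrated on such generic families of distinct tasks. The logistic sigmoid cannot.

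## 1 Introduction

A system that answers many questions from one small internal state seems to need a model of whatever the answers have in common. This intuition underlies multi-task explanations of why brains and networks represent the world by a few linearly readable factors (Johnston & Fusi, 2023; Huh et al., 2024).

Vafidis et al. (2025) turned the intuition into a theorem about evidence accumulation. Their world has a latent vector $\mathbf x^*$, observations corrupted by Gaussian noise, and tasks that are half-spaces of $\mathbf x^*$. The optimal confidence on each task is then the normal CDF $\Phi$ of a scaled distance to the decision boundary. Any agent that reports these confidences through linear readouts and a $\Phi$-like activation must therefore encode an estimate of $\mathbf x^*$ linearly.

In this argument the linear structure found in the agent is the structure that was placed in the world. This leaves the motivating question open. Suppose we know only that an agent is competent at many tasks. Must there be latent factors at all, and must the agent represent them linearly?

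We answer this for agents that remain calibrated while evidence arrives gradually. Calibration at a single time imposes no constraint, since labels can be drawn to match any outputs. Calibration over time makes each confidence a martingale, which gives one equation per task for the motion of the shared state. With enough tasks these equations leave only one kind of solution.

**Contributions.** The first three results concern probit readouts, continuous evidence, and labels that are eventually settled.

- The tasks of a calibrated agent of width $n$ form at most $3^n$ groups. Each group has a latent vector that the state represents linearly, up to a scalar gain. Under a spanning condition, a group follows the Gaussian accumulation model exactly (Theorem 3.1).
- For generic readouts on a connected analytic manifold, $n^2/2+O(n)$ tasks force a single group, and on the sphere this many are needed. Without genericity there can be $2^{\Omega(\sqrt n)}$ groups (Theorem 3.2).
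- For generic readouts on an ellipsoid or elliptic cylinder, approximate calibration gives an approximate latent model, uniformly over worlds (Theorem 3.3).
- Among activations $g$ with $g''/g'$ rational in $u$ and $e^{\lambda u}$, we determine exactly which can be calibrated on large generic families of distinct tasks (Theorem 3.5).

### 1.1 Related work

Multi-task identifiability results start from ground-truth factors. They recover them using task sparsity (Lachapelle et al., 2023; Park et al., 2026), winner-take-all bottlenecks (Gutheil et al., 2026), or noise (Vafidis et al., 2025). Roeder et al. (2021) relate two models to each other by a linear map. Nayebi (2026) shows that low regret forces predictive memory, and Golowich et al. (2025) show that low logit rank is equivalent to an input-switched linear recurrence. Our conclusion is of a different kind, since it fixes the distribution of the latent, the noise model and the shape of the tasks.

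The closest converse is due to Klindt et al. (2026). Within a class of latent processes with independent components and additive noise, they show that linear identifiability by a self-supervised objective singles out the Gaussian. We do not assume that a latent process exists.

Our starting point comes from mathematical finance. Jeanblanc & Vrins (2018) give the drift condition under which $g(u_t)$ is a martingale and study the case $g=\Phi$. Lemmas B.1 and B.2 are essentially their one-dimensional calculus. The idea that many drift conditions constrain a finite-dimensional state is due to Björk & Christensen (1999) and Filipović (1999), for interest-rate curves. Our genericity count follows Sontag (2002). The main new step is Lemma B.3, which shows that different tasks must share a clock.

## 2 Problem formulation

**Worlds and tasks.** A world is a probability space with a filtration $(\mathcal F_t)_{t\ge0}$ satisfying the usual conditions. A task is a label $y_i\in\{0,1\}$ that is $\mathcal F_\infty$-measurable, so that unlimited evidence settles it. Nothing else is assumed about the observations or about relations between labels.

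**Calibrated agents.** An agent of *width* $n$ has a continuous adapted state $\mathbf Z(t)\in\mathbb R^n$, with $\mathbf Z(0)$ deterministic, and readout vectors $\mathbf w_i$ that span $\mathbb R^n$. Directions that no readout sees are discarded, so $n$ is at most the number of hidden units. The activation $g:\mathbb R\to(0,1)$ is a smooth bijection with $g'>0$. The agent is *calibrated* if, for all $i$ and $t$,

$$g(\mathbf w_i^\top\mathbf Z(t))=\Pr(y_i=1\mid\mathcal F_t).\tag{1}$$

When $\mathcal F_t$ is the observation history, (1) is the optimality notion of Vafidis et al. (2025). One may also take $\mathcal F_t$ to be the history of the agent's own state, so agents that discard information are covered. A *probit* agent has $g=\Phi$.

**Clocks and groups.** The logit of task $i$ is $u_i=\mathbf w_i^\top\mathbf Z$. Its *clock* is its quadratic variation $\tau_i=\langle u_i\rangle$, which measures how much has been learned about that task. A *group* is a maximal set of tasks whose clocks agree almost surely at all times. A group is *rich* if no nonzero quadratic form on the span of its readouts vanishes at all of them. In a $d$-dimensional span, $d(d+1)/2$ generic vectors suffice.

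## 3 Theoretical results

**Theorem 3.1 (Latent Factor Theorem).** *Let a probit agent of width $n$ be calibrated on any family of tasks, finite or infinite.*

1. *There are **at most $3^n$ groups**.*

*Fix a group with clock $\tau$, and replace $\mathbf Z$ by its orthogonal projection onto the span of that group's readouts.*

2. *There is a random vector $\boldsymbol\xi$ such that, for every task in the group,*
$$y_i=\mathbb 1\{\mathbf w_i^\top\boldsymbol\xi>0\},\qquad \mathbf Z(t)=e^{\tau(t)/2}\,\mathbb E[\boldsymbol\xi\mid\mathcal F_t].$$
*Each $\mathbf w_i^\top\boldsymbol\xi$ has a Gaussian posterior with variance $e^{-\tau(t)}$.*

3. *If the group is rich, it follows **the Gaussian evidence accumulation model**. For some $D\ge1$ there are a latent $\mathbf x^*\sim\mathcal N(0,\mathbf I_D)$, a standard Brownian motion $\mathbf B$ independent of $\mathbf x^*$, and a fixed matrix $\mathbf U$ with $D$ nonzero **orthogonal columns**, such that with $s=e^{\tau(t)}-1$,*
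$$\mu(t)=\frac{s\,\mathbf x^*+\mathbf B(s)}{1+s},\qquad \mathbf Z(t)=\sqrt{1+s}\,\big(\mathbf Z(0)+\mathbf U\mu(t)\big).\tag{2}$$
*The posterior of $\mathbf x^*$ is $\mathcal N(\mu(t),\mathbf I_D/(1+s))$. The labels are $y_i=\mathbb 1\{\mathbf c_i^\top\mathbf x^*>b_i\}$, with unit normals $\mathbf c_i=\mathbf U^\top\mathbf w_i$ and offsets $b_i=-\mathbf w_i^\top\mathbf Z(0)$. If the readouts have equal length, then $\mathbf U^\top\mathbf U\propto\mathbf I_D$.*

*Proof.* Point 1 is proved in Appendix B.2, and points 2 and 3 in Appendix B.3. ∎

Equation (2) is the continuous-time form of the model of Vafidis et al. (2025), with a Gaussian prior and a possibly random rate of evidence. The factor $\sqrt{1+s}$ plays the role of their $\sqrt t/\sigma$. The latent vector, the Gaussian noise and the affine boundaries are now conclusions.

The reason is as follows. Every task, taken alone, has a scalar Gaussian latent that is resolved at the pace of its own clock. These scalars are coordinates of one linearly represented vector when the clocks agree. The readouts that give martingales form a variety cut out by cubics. On any curve in this variety, the clock rate turns out to be a meromorphic function without poles, and hence is constant.

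**Number of tasks.** Any $N$ tasks with continuous posteriors in $(0,1)$ can be served at width $N$, so structure can appear only when tasks outnumber dimensions. For generic readouts it appears long before $3^n$. Below, $\mathcal W$ is a connected real-analytic submanifold of positive dimension that spans $\mathbb R^n$, such as a sphere, a cylinder or a curve.

**Theorem 3.2 (Task Threshold Theorem).**

1. *Let $N\ge n(n+5)/2$. For almost every $(\mathbf w_1,\dots,\mathbf w_N)\in\mathcal W^N$, every calibrated probit agent with these readouts, in every world, has **a single group**. The group is rich if no nonzero quadratic form vanishes on $\mathcal W$. Such an agent exists if and only if $\mathcal W\subseteq\{\mathbf w:\mathbf w^\top\mathbf Q\mathbf w=1\}$ for some $\mathbf Q\succeq0$.*
2. *Let $n\ge2$ and $N=n(n+3)/2-2$. Almost every choice of $N$ unit readouts admits a calibrated probit agent with more than one group.*
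3. *For every $k\ge1$, some calibrated probit agent of width at most $4k^2$ has $2^k-1$ groups.*

*Proof.* See Appendix B.4. ∎

**Robustness to calibration error.** For the next result, consider any world whose posteriors $p_i(t)=\Pr(y_i=1\mid\mathcal F_t)$ are continuous, lie in $(0,1)$, and are deterministic at $t=0$. Put $v_i=\Phi^{-1}(p_i)$ and $\tau_i=\langle v_i\rangle$. Let $T_R$ be the first time that $\max_i|v_i|=R$.

**Theorem 3.3 (Stability Theorem).** *Let $\mathcal W=\{\mathbf w:\mathbf w^\top\mathbf Q\mathbf w=1\}$, where $\mathbf Q\succeq0$ has rank at least 2, and let $N\ge n(n+5)/2$. For almost all readouts in $\mathcal W^N$, each such world has a continuous nondecreasing process $\tau$ and a random vector $\boldsymbol\xi$ with the following properties.*

*Suppose a process $\mathbf Z$, not necessarily continuous, satisfies $\sup_{i,t}|\Phi(\mathbf w_i^\top\mathbf Z(t))-p_i(t)|\le\varepsilon$ with probability at least $1-\varepsilon$.*

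1. *For $R>\max_i|v_i(0)|$, and with $C$ depending only on $R$ and the readouts,*
$$\mathbb E\Big[1\wedge\sup_{t\le T_R}\Big(\max_i|\tau_i-\tau|+\big|e^{-\tau/2}\mathbf Z-\mathbb E[\boldsymbol\xi\mid\mathcal F_t]\big|\Big)\Big]\le C\varepsilon^{1/6}.$$
2. *Along any sequence of such worlds with $\varepsilon\to0$ and bounded $v_i(0)$, we have $\Pr(y_i\ne\mathbb 1\{\mathbf w_i^\top\boldsymbol\xi>0\})\to0$, and $\boldsymbol\xi-\mathbb E\boldsymbol\xi$ converges in law to $\mathcal N(0,\mathbf Q)$.*

*Proof.* See Appendix B.5. ∎

**True causes and curved decision boundaries.** The latent in Theorem 3.1 is built from posterior probabilities. The next result ties it to the actual cause of the observations.

**Corollary 3.4.** *Consider a rich group whose boundaries $\mathbf c_i^\top\mathbf x=b_i$ have no common point.*

1. *The posterior of every half-space of $\mathbf x^*$ is a probit readout of $\mathbf Z(t)$, whether or not it is one of the tasks.*
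2. *Suppose the labels are functions of a hidden variable $\theta$. Suppose also that, for integer $k$, $\mathcal F_k$ is generated by the first $k$ terms of a sequence that is i.i.d. given $\theta$. Then $\mathbf x^*$ is a function of $\theta$.*
3. *Suppose the labels are measurable functions of a standard Gaussian vector $\theta$, and the evidence is $t\theta$ plus an independent standard Brownian motion. Then every task in the group is a half-space of $\theta$, up to a null set.*

*Proof.* See Appendix B.3. ∎

Vafidis et al. (2025) asked how far their theory extends to curved boundaries. Point 3 gives an obstruction: in the Gaussian world, no curved task belongs to such a group.

**Other activation functions.** Put $\kappa=-g''/g'$. Call $g$ *Pearson* if $\kappa=L/P$ for polynomials with $\deg L\le1$ and $\deg P\le2$. Up to an affine change of argument, such a $g$ is either $\Phi$ or has density proportional to $(1+u^2)^{-a}e^{-\gamma\arctan u}$ with $a>1/2$. The case $\gamma=0$ gives the Student CDFs.

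**Theorem 3.5 (Activation Theorem).** *Suppose $\kappa$ is a rational function of $u$ and $e^{\lambda u}$ for some real $\lambda\neq0$.*

1. *If $g$ is Pearson, some agent of width 2 is calibrated on a continuum of distinct tasks, with readouts filling a line.*
2. *If $g$ is not Pearson and $N\ge n(n+5)/2$, then for almost all readouts in $\mathcal W^N$, every calibrated agent has $y_1=\dots=y_N$ almost surely.*

*Proof.* See Appendix B.6. ∎

Point 2 applies to the logistic sigmoid, for which $\kappa(u)=\tanh(u/2)$. It also applies to rescaled $\tanh$ and to the Gumbel CDF.

## 4 Discussion

For probit agents with continuous evidence and enough generic readouts, calibration alone produces a latent vector and a linear code for it. Appendix A records the limits of this statement.

### 4.1 Implications for representation learning

**The standard model is forced.** Gaussian noise and affine boundaries may look like assumptions of convenience. Theorem 3.1 shows that every rich group has this form in suitable coordinates. Together with the forward calculation of Vafidis et al. (2025), it characterizes their model.

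**Zero-shot generalization.** In the setting of Corollary 3.4, calibration on finitely many tasks implies calibration on a continuum of others, each available through a new linear readout.

### 4.2 Implications for neuroscience

Probit confidence is a known consequence of diffusion models with a Gaussian prior (Drugowitsch et al., 2012). Our results give a converse, and they suggest a test that needs no hypothesis about the stimulus features. If a low-dimensional population supports calibrated probit judgments on enough generic readouts, then the probit-transformed confidences must accumulate the same quadratic variation on every trial.

## References

- Ax, J. (1971). On Schanuel's conjectures. *Annals of Mathematics* 93.
- Björk, T. & Christensen, B. J. (1999). Interest rate dynamics and consistent forward rate curves. *Mathematical Finance* 9.
- Bochnak, J., Coste, M. & Roy, M.-F. (1998). *Real Algebraic Geometry*.
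- Drugowitsch, J., Moreno-Bote, R., Churchland, A., Shadlen, M. & Pouget, A. (2012). The cost of accumulating evidence in perceptual decision making. *Journal of Neuroscience* 32.
- Filipović, D. (1999). A note on the Nelson–Siegel family. *Mathematical Finance* 9.
- Golowich, N., Liu, A. & Shetty, A. (2025). Sequences of logits reveal the low rank structure of language models. arXiv:2510.24966.
- Gutheil, J., Hitzginger, S. & Legenstein, R. (2026). Winner-take-all bottlenecks enforce disentangled symbolic representations in multi-task learning. arXiv:2605.22472.
- Heintz, J. & Schnorr, C.-P. (1980). Testing polynomials which are easy to compute. *STOC*.
- Huh, M., Cheung, B., Wang, T. & Isola, P. (2024). The Platonic representation hypothesis. *ICML*.
- Jeanblanc, M. & Vrins, F. (2018). Conic martingales from stochastic integrals. *Mathematical Finance* 28. arXiv:1603.07488.
- Johnston, W. J. & Fusi, S. (2023). Abstract representations emerge naturally in neural networks trained to perform multiple tasks. *Nature Communications* 14.
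- Klindt, D., LeCun, Y. & Balestriero, R. (2026). When does LeJEPA learn a world model? arXiv:2605.26379.
- Lachapelle, S. et al. (2023). Synergies between disentanglement and sparsity. *ICML*.
- Mumford, D. (1970). *Abelian Varieties*.
- Nayebi, A. (2026). What capable agents must know. arXiv:2603.02491.
- Park, K., Frans, K. & Abbeel, P. (2026). Disentanglement from nonlinear task sparsity. arXiv:2612.17731.
- Revuz, D. & Yor, M. (1999). *Continuous Martingales and Brownian Motion*, 3rd ed.
- Roeder, G., Metz, L. & Kingma, D. (2021). On linear identifiability of learned representations. *ICML*.
- Sontag, E. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science* 12.
- Vafidis, P., Bhargava, A. & Rangel, A. (2025). Disentangling representations through multi-task learning. *ICLR*. arXiv:2407.11249.

## A Limitations and future directions

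Continuity cannot be dropped. Take all unit vectors as readouts, with $n\ge2$. Let the state wait at $0$, jump to $\pm\mathbf a$ with equal probabilities, and then follow $d\mathbf Z=\frac12\mathbf Z\,dt+d\mathbf B$. The outputs are martingales because $\Phi(-u)=1-\Phi(u)$. For large $|\mathbf a|$, the law of their limiting labels is not rotation invariant, as (2) would require.

The results concern competent agents and say nothing about training. They are informative only when the logits span fewer dimensions than there are tasks. We have not controlled how the constant in Theorem 3.3 grows with $n$. Theorem 3.5 excludes exact calibration of sigmoid networks, but not good approximate calibration. The largest possible number of groups lies between $2^{\Omega(\sqrt n)}$ and $3^n$, and remains open.

## B Theoretical derivations

**Outline of the proof.** Section B.1 treats one task. Section B.2 synchronizes the clocks, and Section B.3 builds the latent vector. Sections B.4 to B.6 prove the remaining theorems.

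**Notation.** We write $\ell_{\mathbf z}(\mathbf w)=\mathbf w^\top\mathbf z$ and $q_{\mathbf A}(\mathbf w)=\mathbf w^\top\mathbf A\mathbf w$, with no conjugation when $\mathbf w$ is complex. A superscript $+$ denotes the pseudoinverse. Besides standard stochastic calculus (Revuz & Yor, 1999), we use the following facts.

- **(F1)** The common zero set in $\mathbb C^n$ of any family of polynomials of degree at most $d$ has at most $d^n$ irreducible components (Heintz & Schnorr, 1980).
- **(F2)** Any two distinct points of an irreducible variety lie on an irreducible curve contained in it (Mumford, 1970, §6).
- **(F3)** An irreducible curve $\mathcal C\subset\mathbb C^n$ is parametrized by a meromorphic map from a compact connected Riemann surface $\bar{\mathcal C}$. A meromorphic function on $\bar{\mathcal C}$ without poles is constant. One with $h\ge1$ poles takes every value $h$ times, counting multiplicity.
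- **(F4)** A continuous complex local martingale $X$ whose bilinear bracket $\langle X,X\rangle$ vanishes is a time-changed planar Brownian motion. If it starts away from $0$, it never hits $0$ (Revuz & Yor, 1999, V.2).
- **(F5)** Two points in one connected component of a real algebraic set are joined within it by finitely many arcs, each lying on an irreducible algebraic curve (Bochnak et al., 1998, Chapter 2).
- **(F6)** If analytic functions $f_1,\dots,f_k$ of one variable are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(f_1,\dots,f_k,e^{f_1},\dots,e^{f_k})$ has transcendence degree at least $k+1$ over $\mathbb C$ (Ax, 1971).

### B.1 A single task

By (1), each logit is a smooth function of a continuous martingale. The readouts span, so $\mathbf Z$ is a continuous semimartingale. Write

$$d\mathbf Z=\boldsymbol\beta\,d\nu+d\mathbf M,\qquad d\langle\mathbf Z\rangle=\mathbf A\,d\nu.$$

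Here $\mathbf M$ is a local martingale, and $\nu(t)$ is the sum of $t$, $\operatorname{tr}\langle\mathbf Z\rangle_t$ and the total variation of the drift. The processes $\boldsymbol\beta$ and $\mathbf A\succeq0$ are bounded. "Almost everywhere" (a.e.) refers to $d\nu\,d\Pr$.

A continuous semimartingale is constant on an interval exactly when its drift and its quadratic variation are. Taking real and imaginary parts gives, for fixed $\mathbf e\in\mathbb C^n$ and almost surely for all intervals,

$$\mathbf e^\top\mathbf Z\text{ is constant on the interval}\iff\mathbf A\mathbf e=0\text{ and }\mathbf e^\top\boldsymbol\beta=0\text{ a.e. on it}.\tag{3}$$

**Lemma B.1.** *For $\mathbf w\in\mathbb R^n$ and $u=\mathbf w^\top\mathbf Z$, the process $g(u)$ is a martingale if and only if*

$$\kappa(\ell_{\mathbf Z}(\mathbf w))\,q_{\mathbf A}(\mathbf w)=2\ell_{\boldsymbol\beta}(\mathbf w)\quad\text{a.e.}\tag{4}$$

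*If also $\langle u\rangle_\infty=\infty$, then $g(u)$ converges to a label in $\{0,1\}$ for which it is calibrated.*

*Proof.* By Itô's formula, the drift of the bounded process $g(u)$ is $g'(u)(\ell_{\boldsymbol\beta}-\frac12\kappa(u)q_{\mathbf A})\,d\nu$. This proves the first claim. A bounded martingale converges, is the conditional expectation of its limit, and has finite total quadratic variation. Here that variation is $\int g'(u)^2d\langle u\rangle$, which would be infinite if the limit lay in $(0,1)$. ∎

**Lemma B.2.** *Let $\Phi(u(t))=\Pr(y=1\mid\mathcal F_t)$ for a task $y$, with $u$ continuous. Put $\tau=\langle u\rangle$ and $m=e^{-\tau/2}u$. Then $\tau(\infty)=\infty$, and $m$ is a martingale with $\langle m\rangle=1-e^{-\tau}$. Its limit has posterior $\mathcal N(m(t),e^{-\tau(t)})$, and $y=\mathbb 1\{m(\infty)>0\}$.*

*Proof.* For $\Phi$ we have $\kappa(u)=u$, so $du=\frac12u\,d\tau+dM$ with $M$ a local martingale. Hence $dm=e^{-\tau/2}dM$ and $\langle m\rangle=1-e^{-\tau}\le1$. Thus $m$ converges almost surely and in $L^2$.

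Since $\Phi(u(t))\to y$, we have $|u|\to\infty$, which forces $\tau\to\infty$. For real $\eta$, the process $\exp(i\eta m+\frac12\eta^2\langle m\rangle)$ is a bounded martingale. Since $\langle m\rangle_\infty=1$,

$$\mathbb E[e^{i\eta m(\infty)}\mid\mathcal F_t]=\exp\big(i\eta m(t)-\tfrac12\eta^2e^{-\tau(t)}\big).$$

In particular $m(\infty)\ne0$ almost surely, and its sign is the eventual sign of $u$. ∎

### B.2 Synchronization of multiple tasks

Suppose $\kappa=L/P$ is rational and in lowest terms. Then (4) says that the random polynomial

$$F=L(\ell_{\mathbf Z})\,q_{\mathbf A}-2P(\ell_{\mathbf Z})\,\ell_{\boldsymbol\beta}\tag{5}$$

vanishes at $\mathbf w$ a.e. Its degree is bounded, so there is a smallest linear space of polynomials that contains $F$ a.e. Let $\mathcal V\subseteq\mathbb C^n$ be the common zero set of that space.

The variety $\mathcal V$ is deterministic, and a.e. $F$ vanishes on all of it. By minimality, $\mathcal V$ contains every $\mathbf w$ at which $F$ vanishes a.e. In particular it contains every readout.

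**Lemma B.3 (Synchronization Lemma).** *Let $g=\Phi$, and let $\mathcal C\subseteq\mathcal V$ be an irreducible curve. Then a.e. $q_{\mathbf A}$ is constant on $\mathcal C$.*

*Proof.* Almost everywhere, we have the identity of meromorphic functions

$$\ell_{\mathbf Z}\,q_{\mathbf A}=2\ell_{\boldsymbol\beta}\quad\text{on }\bar{\mathcal C}.\tag{6}$$

By (F3), it suffices to show that $q_{\mathbf A}$ is a.e. holomorphic at each of the finitely many poles of the parametrization. Fix such a pole $p$, with local coordinate $\zeta$, and expand

$$\mathbf w(\zeta)=\sum_{k\le K}\mathbf e_k\zeta^{-k},\qquad Y_k=\mathbf e_k^\top\mathbf Z.$$

Let $d(t)$ be the pole order of $\ell_{\mathbf Z(t)}$ at $p$. This is the largest $k\ge1$ with $Y_k(t)\ne0$, or $0$ if there is none. Define the stopping times $\sigma_k=\inf\{t:d(t)\ge k\}$, so that $0=\sigma_0\le\sigma_1\le\dots\le\sigma_{K+1}=\infty$.

*Step 1: the leading coefficient.* Let $k\ge1$. Before $\sigma_{k+1}$, all $Y_j$ with $j>k$ vanish. By (3), a.e. on this interval $\ell_{\boldsymbol\beta}$ has a pole of order at most $k$, and the coefficient of $\zeta^{-2k}$ in $q_{\mathbf A}$ is $\mathbf e_k^\top\mathbf A\mathbf e_k$.

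If in addition $Y_k\ne0$, then (6) shows that $q_{\mathbf A}=2\ell_{\boldsymbol\beta}/\ell_{\mathbf Z}$ is holomorphic at $p$. Let $\alpha$ be the constant Laurent coefficient of $q_{\mathbf A}$, which is a fixed linear function of $\mathbf A$. Comparing coefficients gives

$$\mathbf e_k^\top\mathbf A\mathbf e_k=0,\qquad 2\,\mathbf e_k^\top\boldsymbol\beta=\alpha Y_k\qquad\text{a.e. on }\{t<\sigma_{k+1},\ Y_k\ne0\}.\tag{7}$$

*Step 2: the pole order never drops.* We show by downward induction on $k$ that $d(t)\ge k$ for all $t>\sigma_k$. For $k=K+1$ there is nothing to prove.

Let $1\le k\le K$. Fix a rational $r$, and work on the $\mathcal F_r$-event $\{r<\sigma_{k+1},\,Y_k(r)\ne0\}$. Let $S$ be the earlier of $\sigma_{k+1}$ and the first zero of $Y_k$ after $r$. By (7), the process

$$X(t)=Y_k(t\wedge S)\exp\Big(-\tfrac12\int_r^{t\wedge S}\alpha\,d\nu\Big),\qquad t\ge r,$$

is a local martingale with $\langle X,X\rangle=0$. By (F4) it never vanishes. Hence $Y_k(t)\ne0$ at every finite $t\in[r,\sigma_{k+1}]$, almost surely for all rational $r$ at once.

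If $\sigma_k<\sigma_{k+1}$, continuity supplies such rationals $r$ arbitrarily close to $\sigma_k$. So $d(t)\ge k$ on $(\sigma_k,\sigma_{k+1}]$. The induction hypothesis covers $t>\sigma_{k+1}$.

*Step 3: conclusion.* Since $\nu$ has no atoms, almost every $t$ lies in some $(\sigma_k,\sigma_{k+1})$, where $d(t)=k$ by Step 2. If $k\ge1$, Step 1 shows that $q_{\mathbf A}$ is holomorphic at $p$. If $k=0$, then (3) gives $\mathbf A\mathbf e_j=0$ for all $j\ge1$, with the same conclusion. ∎

*Proof of Theorem 3.1, point 1.* The clock of a readout $\mathbf w$ is $\int q_{\mathbf A}(\mathbf w)\,d\nu$. By (F2) and Lemma B.3, readouts in the same irreducible component of $\mathcal V$ have the same clock. For $g=\Phi$, the polynomial (5) has degree at most 3. By (F1) there are at most $3^n$ components. ∎

### B.3 Construction of the latent factors

*Proof of Theorem 3.1, points 2 and 3.* Work in the span of the group's readouts, and put $\mathbf m=e^{-\tau/2}\mathbf Z$. By Lemma B.2, each $\mathbf w_i^\top\mathbf m$ is an $L^2$-bounded martingale, and hence so is $\mathbf m$. Taking $\boldsymbol\xi=\mathbf m(\infty)$ proves point 2.

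Now let the group be rich. The equations $\mathbf w_i^\top\mathbf Q\mathbf w_i=1$ have at most one symmetric solution. Whenever $\tau(t)>0$, the matrix $\langle\mathbf Z\rangle_t/\tau(t)$ solves them. Therefore $\langle\mathbf Z\rangle=\tau\mathbf Q$ for a deterministic $\mathbf Q\succeq0$, and $\langle\mathbf m\rangle=(1-e^{-\tau})\mathbf Q$.

By the spectral theorem, $\mathbf Q=\mathbf U\mathbf U^\top$, where $\mathbf U$ has $D=\operatorname{rank}\mathbf Q$ nonzero orthogonal columns. Components of $\mathbf m$ orthogonal to these columns have zero quadratic variation, so they are constant. Thus $\mathbf m=\mathbf Z(0)+\mathbf U\mu$ for a martingale $\mu$ with $\mu(0)=0$ and $\langle\mu\rangle=(1-e^{-\tau})\mathbf I_D$.

By time change and Lévy's characterization, $\mu(t)=\tilde{\mathbf B}(1-e^{-\tau(t)})$ for a standard Brownian motion $\tilde{\mathbf B}$ on $[0,1]$. Define

$$\mathbf x^*=\tilde{\mathbf B}(1),\qquad \mathbf B(s)=(1+s)\,\tilde{\mathbf B}\Big(\frac s{1+s}\Big)-s\,\mathbf x^*.$$

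These are jointly Gaussian, with $\operatorname{Cov}(\mathbf B(s),\mathbf x^*)=0$ and $\operatorname{Cov}(\mathbf B(s),\mathbf B(s'))=\min(s,s')\mathbf I_D$. So $\mathbf B$ is a Brownian motion independent of $\mathbf x^*$. Substituting $s=e^\tau-1$ gives (2).

The characteristic-function argument of Lemma B.2, applied to each linear functional of $\mu$, gives the posterior of $\mathbf x^*$. The formula for the labels follows from $\boldsymbol\xi=\mathbf Z(0)+\mathbf U\mathbf x^*$, and $|\mathbf c_i|^2=\mathbf w_i^\top\mathbf Q\mathbf w_i=1$. If all $|\mathbf w_i|=\rho$, uniqueness gives $\mathbf Q=\rho^{-2}\mathbf I$, so $\mathbf U^\top\mathbf U=\rho^{-2}\mathbf I_D$. ∎

*Proof of Corollary 3.4.* A point $\mathbf x$ lies on all boundaries exactly when $\mathbf Z(0)+\mathbf U\mathbf x=0$. So the hypothesis says that $[\mathbf U,\mathbf Z(0)]$ has full column rank. We can therefore solve $\mathbf U^\top\mathbf w=\mathbf c$ and $\mathbf Z(0)^\top\mathbf w=-b$ for any $\mathbf c$ and $b$. By (2),

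$$\mathbf w^\top\mathbf Z=\sqrt{1+s}\,(\mathbf c^\top\mu-b).$$

For unit $\mathbf c$ this proves point 1. The choice $\mathbf c=0$, $b=-1$ gives a vector $\mathbf e$ with $\mathbf e^\top\mathbf Z=e^{\tau/2}$. Consequently $\mu(t)$ is a fixed function of $\mathbf Z(t)$.

For point 2, the posteriors at time $k$ are symmetric functions of the first $k$ observations, and hence so are $\mathbf Z(k)$ and $\mu(k)$. The limit $\mathbf x^*$ is invariant under finite permutations. By the Hewitt–Savage law, it is constant given $\theta$.

For point 3, let $\mathbf S(t)$ be the evidence. Each posterior is the task's indicator, smoothed by a Gaussian of variance $1/(1+t)$ and evaluated at $\mathbf S/(1+t)$. So $\mathbf Z$ is a smooth function of $(\mathbf S,t)$.

The process $\mathbf e^\top\mathbf Z=e^{\tau/2}$ has zero quadratic variation, and $\mathbf S(t)$ has full support for $t>0$. Hence its gradient in $\mathbf S$ vanishes, and $\tau$ is deterministic and smooth. It follows that $|\nabla_{\mathbf S}u_i|^2=\tau'(t)$ everywhere.

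A smooth function on Euclidean space with constant gradient norm is affine. Indeed, its gradient lines are complete, and along them the Hessian obeys $\mathbf H'=-\mathbf H^2$, which blows up in finite forward or backward time unless $\mathbf H=0$. So the set where the smoothed indicator exceeds $1/2$ is a half-space, possibly trivial. As $t\to\infty$ these sets converge almost everywhere to the task. The task is nontrivial, so it is a half-space. ∎

### B.4 Generic readouts

**Lemma B.4.** *Let $\kappa$ be real-analytic and $N\ge n(n+5)/2$. For almost all readouts in $\mathcal W^N$, every function of the form $\kappa(\ell_{\mathbf z})q_{\mathbf A}-2\ell_{\boldsymbol\beta}$, with $\mathbf A$ symmetric, that vanishes at all the readouts vanishes on $\mathcal W$.*

*Proof.* We may normalize $(\mathbf A,\boldsymbol\beta)$ to unit length. The parameters $(\mathbf z,\mathbf A,\boldsymbol\beta)$ then range over a manifold $\Theta$ of dimension $n(n+5)/2-1<N$.

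Suppose the function vanishes at each $\mathbf w_i$ but not on all of $\mathcal W$. By analyticity, it vanishes to finite order at each $\mathbf w_i$. In a local chart, some partial derivative $G_i$, possibly of order zero, therefore vanishes at $\mathbf w_i$ while its gradient does not.

There are countably many choices of charts and derivatives. For each choice, the conditions $G_i=0$ and $\nabla_{\mathbf w_i}G_i\ne0$ for all $i$ define a submanifold of $\Theta\times\mathcal W^N$ of codimension $N$. Its dimension is less than that of $\mathcal W^N$, so its projection to $\mathcal W^N$ is null. ∎

*Proof of Theorem 3.2.*

*Point 1.* Lemmas B.1 and B.4 give $\mathcal W\subseteq\mathcal V$. Analytic functions on a connected manifold have no zero divisors, so $\mathcal W$ lies in one irreducible component of $\mathcal V$. By (F2) and Lemma B.3, all its points share a clock $\tau$.

If $q_{\mathbf A}$ vanishes at the readouts, Lemma B.4 shows that $\ell_{\mathbf z}q_{\mathbf A}$ vanishes on $\mathcal W$ for every $\mathbf z$. Then so does $q_{\mathbf A}$, which proves the claim about richness.

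If an agent exists, then $\mathbf Q=\langle\mathbf Z\rangle_t/\tau(t)$, on a typical trial with $\tau(t)>0$, satisfies $q_{\mathbf Q}=1$ on $\mathcal W$. Conversely, given such a $\mathbf Q$, Lemma B.1 applies to $d\mathbf Z=\frac12\mathbf Z\,dt+\mathbf Q^{1/2}d\mathbf B$.

*Point 2.* Since $N\ge n(n+1)/2$, for almost all unit readouts no nonzero quadratic form vanishes at all of them. For each $\mathbf z$, the conditions $\ell_{\mathbf z}(\mathbf w_i)q_{\mathbf A}(\mathbf w_i)=2\ell_{\boldsymbol\beta}(\mathbf w_i)$ are $N$ linear equations in $N+2$ unknowns. One solution is $(\mathbf I,\mathbf z/2)$.

Near a point $\mathbf z_0$ where the system has maximal rank, choose an independent solution $(\mathbf A'(\mathbf z),\boldsymbol\beta'(\mathbf z))$ that depends smoothly on $\mathbf z$. The equations determine $\boldsymbol\beta$ from $\mathbf A$, so $\mathbf A'$ is not a multiple of $\mathbf I$. Take a smooth bump $\chi$ supported near $\mathbf z_0$, with $\chi(\mathbf z_0)>0$ and $\mathbf I+\chi\mathbf A'\succeq\mathbf I/2$. Solve

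$$d\mathbf Z=(\tfrac12\mathbf Z+\chi\boldsymbol\beta')\,dt+(\mathbf I+\chi\mathbf A')^{1/2}d\mathbf B,\qquad\mathbf Z(0)=\mathbf z_0.$$

The coefficients are globally Lipschitz, and Lemma B.1 supplies labels for which this agent is calibrated. The initial clock rates $1+\chi(\mathbf z_0)q_{\mathbf A'(\mathbf z_0)}(\mathbf w_i)$ are not all equal, since otherwise $\mathbf A'(\mathbf z_0)\propto\mathbf I$.

*Point 3.* For nonempty $S\subseteq\{1,\dots,k\}$, let $f_S(t)=\prod_{j\in S}(1+t/j)$, and let $f=f_{\{1,\dots,k\}}$. The polynomial $2f_S'(f/f_S)^3$ has nonnegative coefficients and degree at most $3k-3$. Write it as $\sum_lc_{S,l}^2t^l$. With independent Brownian motions $B_0,\dots,B_{3k-3}$, set

$$X_l(t)=\int_0^tr^{l/2}f(r)^{-3/2}\,dB_l(r),\qquad u_S=f_S\sum_lc_{S,l}X_l.$$

Then $d\langle u_S\rangle=2(f_S'/f_S)\,dt$, and the drift of $u_S$ is $\frac12u_S\,d\langle u_S\rangle$. The clocks $2\log f_S$ are distinct and unbounded, so Lemma B.1 gives calibrated outputs in $2^k-1$ groups. Each $u_S$ is a fixed linear combination of the processes $t^jX_l(t)$ with $0\le j\le k$. There are $(k+1)(3k-2)\le4k^2$ of these. ∎

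### B.5 Approximately calibrated agents

*Proof of Theorem 3.3.* Let $\mathbf W$ have rows $\mathbf w_i^\top$, and let $\Pi=\mathbf I-\mathbf W\mathbf W^+$. For $\mathbf x\in\mathbb R^n$, define a linear map on symmetric matrices by

$$\mathcal G_{\mathbf x}\mathbf A=\Pi\big(\ell_{\mathbf x}(\mathbf w_i)\,q_{\mathbf A}(\mathbf w_i)\big)_{i\le N}.$$

*Step 1: $\ker\mathcal G_{\mathbf x}=\mathbb R\mathbf Q$ for $\mathbf x\ne0$.* Clearly $\mathcal G_{\mathbf x}\mathbf Q=0$. If $\mathcal G_{\mathbf x}\mathbf A=0$, then by Lemma B.4 some polynomial $\ell_{\mathbf x}q_{\mathbf A}-2\ell_{\boldsymbol\beta}$ vanishes on $\mathcal W$. It is therefore divisible by $q_{\mathbf Q}-1$, which is irreducible and changes sign.

Comparing homogeneous parts gives $\ell_{\mathbf x}q_{\mathbf A}=2\ell_{\boldsymbol\beta}q_{\mathbf Q}$. A positive semidefinite form of rank at least 2 has no real linear factor. So $\boldsymbol\beta\propto\mathbf x$ and $\mathbf A\propto\mathbf Q$.

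Thus $\mathcal G_{\mathbf x}^+$ is smooth and homogeneous of degree $-1$ on $\mathbf x\neq0$, and

$$\mathcal G_{\mathbf x}^+\mathcal G_{\mathbf x}\mathbf A=\mathbf A-\mathbf Q\operatorname{tr}(\mathbf Q\mathbf A)/\operatorname{tr}\mathbf Q^2.$$

*Step 2: the residual is small.* Define

$$\mathbf z=\mathbf W^+\mathbf v,\quad\mathbf r=\Pi\mathbf v,\quad\tau=\frac{\operatorname{tr}(\mathbf Q\langle\mathbf z\rangle)}{\operatorname{tr}\mathbf Q^2},\quad m_i=e^{-\tau_i/2}v_i,\quad\boldsymbol\xi=\mathbf W^+\mathbf m(\infty).$$

These depend only on the world and the readouts. We may assume $\varepsilon$ is small in terms of $R$. On the event in the hypothesis, $|\mathbf r|+|\mathbf Z-\mathbf z|\le C_0\varepsilon$ up to time $T_R$. Let $T$ be the earlier of $T_R$ and the first time that $|\mathbf r|>C_0\varepsilon$. Then $T=T_R$ on that event. Since $\mathbf r(0)$ is deterministic, $|\mathbf r|\le C_0\varepsilon$ on $[0,T]$ always.

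We have $dv_i=\frac12v_i\,d\tau_i+dM_i$ with $M_i$ local martingales. Itô's formula for $|\mathbf v|^2$, and then for $|\mathbf r|^2$, gives

$$\mathbb E\sum_i\tau_i(T)\le NR^2,\qquad\mathbb E\operatorname{tr}\langle\mathbf r\rangle_T\le C\varepsilon.$$

By the Kunita–Watanabe inequality, both $\langle\mathbf z,\mathbf r\rangle$ and $\langle\mathbf v\rangle-\mathbf W\langle\mathbf z\rangle\mathbf W^\top$ have expected total variation at most $C\sqrt\varepsilon$ on $[0,T]$. The same bound therefore holds for the error term $\mathbf E$ in

$$d\mathbf r=\tfrac12\mathcal G_{\mathbf z}\,d\langle\mathbf z\rangle+\Pi\,d\mathbf M+d\mathbf E.$$

*Step 3: inversion.* Let $\chi:\mathbb R^n\to[0,1]$ be smooth, equal to $0$ on $|\mathbf x|\le1$ and to $1$ on $|\mathbf x|\ge2$. For $\varepsilon\le\delta\le1$, put $\Psi(\mathbf x)=\chi(\mathbf x/\delta)\mathcal G_{\mathbf x}^+$. Its derivatives of order $j\le2$ are bounded by $C\delta^{-1-j}$. By Step 1,

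$$\tfrac12\int\chi(\mathbf z/\delta)\,d(\langle\mathbf z\rangle-\tau\mathbf Q)=\int\Psi(\mathbf z)\,d\mathbf r-\int\Psi(\mathbf z)\Pi\,d\mathbf M-\int\Psi(\mathbf z)\,d\mathbf E.$$

We bound expected suprema on $[0,T]$. The last two terms contribute at most $C\sqrt\varepsilon/\delta$, by Doob's inequality and Step 2. For the first, integration by parts gives

$$\int\Psi(\mathbf z)\,d\mathbf r=\big[\Psi(\mathbf z)\mathbf r\big]-\int\big(d\Psi(\mathbf z)\big)\mathbf r-\langle\Psi(\mathbf z),\mathbf r\rangle.$$

By Itô's formula and Step 2, these three terms contribute at most $C\varepsilon/\delta$, $C\varepsilon/\delta^3$ and $C\sqrt\varepsilon/\delta^2$.

Where $\chi(\mathbf z/\delta)\ne1$, every $|v_i|$ is at most $C\delta$. Tanaka's formula bounds the expected local times of $v_i$ up to $T$ by $C$. By the occupation formula, this region contributes at most $C\delta$ to the expected variation of $\langle\mathbf z\rangle-\tau\mathbf Q$. Taking $\delta=\varepsilon^{1/6}$ yields

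$$\mathbb E\sup_{t\le T}\big|\langle\mathbf v\rangle-\tau\mathbf W\mathbf Q\mathbf W^\top\big|\le C\varepsilon^{1/6}.\tag{8}$$

The diagonal entries in (8) are $\tau_i-\tau$. By Lemma B.2, $\mathbb E[\boldsymbol\xi\mid\mathcal F_t]=\mathbf W^+\mathbf m(t)$, which differs from $e^{-\tau/2}\mathbf z$ by at most $C\max_i|\tau_i-\tau|$. This proves point 1.

*Step 4: the limit.* Put $\bar\tau=(\tau_i+\tau_j)/2$, so that $d\langle m_i,m_j\rangle=e^{-\bar\tau}d\langle v_i,v_j\rangle$. Before $T_R$, use (8) and integrate by parts against the monotone function $e^{-\bar\tau}$. After $T_R$, use the Kunita–Watanabe inequality. For fixed $R$ this gives

$$\big|\langle m_i,m_j\rangle_\infty-\mathbf w_i^\top\mathbf Q\mathbf w_j\big|\le2e^{-\bar\tau(T_R)}+o_{\Pr}(1).$$

The time $T_R$ is finite, and some index $l$ has $|v_l(T_R)|=R$. For that index, $e^{-\tau_l(T_R)/2}\le|\mathbf m(T_R)|/R$, while $\mathbb E|\mathbf m(T_R)|^2\le|\mathbf v(0)|^2+N$. By (8), the other clocks differ from $\tau_l$ by $o_{\Pr}(1)$. Letting $\varepsilon\to0$ and then $R\to\infty$ shows that the bounded matrix $\langle\mathbf m\rangle_\infty$ tends to $\mathbf W\mathbf Q\mathbf W^\top$ in probability.

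The exponential martingale of Lemma B.2, applied to linear functionals of $\mathbf m$, now gives $\mathbf m(\infty)-\mathbf m(0)\Rightarrow\mathcal N(0,\mathbf W\mathbf Q\mathbf W^\top)$. Applying $\mathbf W^+$ gives the limit law of $\boldsymbol\xi$. Applying $\Pi$, and using $|\mathbf r(0)|\le C_0\varepsilon$, gives $\mathbf m(\infty)-\mathbf W\boldsymbol\xi\to0$ in probability. Finally, $y_i=\mathbb 1\{m_i(\infty)>0\}$, and $m_i(\infty)$ is Gaussian with variance 1. So the probability that its sign differs from that of $\mathbf w_i^\top\boldsymbol\xi$ tends to zero. ∎

### B.6 Suitable activation functions

*Proof of Theorem 3.5, point 1.* In lowest terms $P$ has no real zero, so we may write $P(u)=(p_1u+p_2)^2+p_3^2$ with $p_3\ne0$. The equation

$$du=\tfrac12L(u)\,dt+(p_1u+p_2)\,dB_1+p_3\,dB_2$$

is affine in $u$. Its solution started from $b$ therefore has the form $Z_1(t)+bZ_2(t)$. Each solution satisfies (4) and has $\langle u\rangle_t\ge p_3^2t$. By Lemma B.1, the readout $(1,b)$ is calibrated for some label $y_b$. These labels are distinct because $\Pr(y_b=1)=g(b)$. ∎

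*Proof of Theorem 3.5, point 2.* The function $\kappa$ is analytic, so by Lemma B.4, a.e. (4) holds on all of $\mathcal W$. We show that all logits coincide, which makes the labels equal. Each logit is unbounded in time, because its label is eventually settled.

*Case 1: $\kappa=L/P$ is rational.* Here $\mathcal W\subseteq\mathcal V$. Let $\mathcal C\subseteq\mathcal V$ be an irreducible curve with infinitely many real points, one of which has an unbounded logit. We claim that $\ell_{\mathbf Z(t)}$ is constant on $\mathcal C$ for every $t$. Applying the claim successively to the arcs from (F5) then finishes this case.

Fix a trial on which the claim fails. Let $H(\mathbf z)$ be the divisor of poles of $\ell_{\mathbf z}$ on $\bar{\mathcal C}$. It takes finitely many values, and it can only increase under a small perturbation of $\mathbf z$. Among the divisors $H(\mathbf Z(t))$ choose one, $H$, of largest degree $h\ge1$. The set $J=\{t:H(\mathbf Z(t))=H\}$ is then open in $[0,\infty)$.

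On $J$ the state stays in the subspace $\{\mathbf z:H(\mathbf z)\le H\}$. By (3), a.e. on $J$ this subspace contains $\boldsymbol\beta$ and the range of $\mathbf A$. So the poles of $\ell_{\boldsymbol\beta}$ are bounded by $H$, and those of $q_{\mathbf A}$ by $2H$.

The functions $L(\ell_{\mathbf Z})$ and $P(\ell_{\mathbf Z})$ have $h\deg L$ and $h\deg P$ zeros. These two sets of zeros are disjoint and avoid $H$. Since (5) vanishes, the first are zeros of $\ell_{\boldsymbol\beta}$ and the second are zeros of $q_{\mathbf A}$, with at least the same multiplicities. If neither $\ell_{\boldsymbol\beta}$ nor $q_{\mathbf A}$ vanished identically, (F3) would give $\deg L\le1$ and $\deg P\le2$. So one of them vanishes identically. Since $L\neq0$ for bounded $g$, both do.

At a real point $\mathbf w\in\mathcal C$, the equation $q_{\mathbf A}(\mathbf w)=0$ implies $\mathbf A\mathbf w=0$. By (3), the logits of all real points of $\mathcal C$ are therefore constant in time on each component of $J$. There are infinitely many such points, so the whole function $\ell_{\mathbf Z(t)}|_{\mathcal C}$ is constant in time there. By continuity each component is closed, and hence $J=[0,\infty)$. This contradicts the unbounded logit.

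*Case 2: $\kappa$ is not rational.* Write $\kappa(u)=R_1(u,e^{\lambda u})/R_2(u,e^{\lambda u})$, where the ratio of the polynomials $R_1,R_2$ depends on its second argument. Take an analytic arc in $\mathcal W$. Its coordinate functions generate a field $\mathbb K$ of transcendence degree at most $n$ over $\mathbb C$.

Fix a trial, and discard the null set of times at which (4) fails. Call a remaining time *active* if $q_{\mathbf A}$ does not vanish identically on the arc. At an active time, $\kappa(\ell_{\mathbf Z})=2\ell_{\boldsymbol\beta}/q_{\mathbf A}\in\mathbb K$. If $\ell_{\mathbf Z}$ is nonconstant on the arc, it is transcendental over $\mathbb C$, so

$$R_1(\ell_{\mathbf Z},Y)-\kappa(\ell_{\mathbf Z})\,R_2(\ell_{\mathbf Z},Y)$$

is a nonzero polynomial in $Y$ over $\mathbb K$. Its root $e^{\lambda\ell_{\mathbf Z}}$ is therefore algebraic over $\mathbb K$. By (F6), the functions $\ell_{\mathbf Z(t)}$ at active times span, modulo constants, a $\mathbb Q$-vector space of dimension less than $n$. Such a space is countable.

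For two points $\mathbf w,\mathbf w'$ of the arc, put $\Delta=(\mathbf w-\mathbf w')^\top\mathbf Z$. At active times, $\Delta$ lies in a countable set $\Lambda$, which may depend on the trial. At inactive times, its variance rate vanishes, and by (4) so does its drift. The occupation formula, which holds almost surely for all Borel sets at once, gives

$$\langle\Delta\rangle=\int\mathbb 1_\Lambda(\Delta)\,d\langle\Delta\rangle=0.$$

So $\Delta$ is continuous and of finite variation, and a change of variables gives

$$\Delta(t)-\Delta(0)=\int_0^t\mathbb 1_\Lambda(\Delta)\,d\Delta=\int_{\Delta(0)}^{\Delta(t)}\mathbb 1_\Lambda(x)\,dx=0.$$

Chaining arcs shows that $\mathbf w^\top\mathbf Z(t)=\mathbf w^\top\mathbf Z(0)+V(t)$ on $\mathcal W$, for a single process $V$. By (3), $q_{\mathbf A}$ and $\ell_{\boldsymbol\beta}$ are a.e. constant on $\mathcal W$. Also $q_{\mathbf A}>0$ on a set of positive measure, since otherwise (4) would freeze the logits.

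At such times, (4) shows that $\kappa(\mathbf w^\top\mathbf Z(0)+V)$ is constant on $\mathcal W$. A nonconstant analytic function is not constant on any interval, and $\mathcal W$ is connected. Hence $\mathbf w^\top\mathbf Z(0)$ is constant on $\mathcal W$, and all logits coincide. ∎
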